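# The Computational Price of Tilted Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilted empirical risk minimization (TERM) with a negative tilt suppresses outliers, but its objective is non-convex even when every loss is convex. We determine the cost of solving it to global optimality. For convex 1-Lipschitz losses on the unit ball, with no restriction on the dimension or the sample size, the number of first-order queries needed for accuracy $\epsilon$ at a fixed tilt $t<0$ is
$$\exp\Big((1+o(1))\frac{|t|}{4e\,\epsilon}\Big).$$
We then show that this is the least possible price of robustness. Consider any monotone, translation-equivariant way of aggregating losses in which one added sample raises an $N$-sample objective by at most $\kappa/N$. Its exponent is at least $(1-o(1))/(4e\kappa\epsilon)$, and TERM with $t=-1/\kappa$ attains this bound, including the constant. We also prove that restarted stochastic gradient descent with tilted sampling converges globally, with an exponent of optimal order, even for hierarchical objectives with tilts of both signs. By comparison, the trimmed loss needs $\exp(\Theta(\epsilon^{-2}))$ queries, and the median loss has no bound that depends on $\epsilon$ alone.

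## 1 Introduction

Given losses $f_i(\theta):=f(x_i;\theta)$, empirical risk minimization (ERM) chooses $\theta\in\Theta\subseteq\mathbb R^d$ to minimize their average. Li et al. (2021) proposed minimizing the $t$-tilted loss instead:
$$\widetilde R(t;\theta):=\frac1t\log\Big(\frac1N\sum_{i\in[N]}e^{tf_i(\theta)}\Big).\tag{1}$$
Positive tilts emphasize large losses and preserve convexity. Negative tilts discount large losses, which gives robustness to outliers and destroys convexity.

Part of the case that Li et al. make for TERM is computational: it should do the work of quantile-type objectives while being easier to solve. For $t<0$, the available convergence guarantees concern local solutions or require an additional condition on the landscape (Li et al., 2021; 2023). The statistical guarantees, meanwhile, bound the excess risk of the *global* minimizer (Aminian et al., 2025). This leaves two questions. What does it cost to minimize (1) globally? Could another objective provide the same robustness for less?

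We answer both questions for convex Lipschitz losses. Three ways of aggregating such losses illustrate the answer.

*(a) Averaging.* ERM is solved to accuracy $\epsilon$ with $O(\epsilon^{-2})$ gradient queries in any dimension. However, one sample can raise the objective arbitrarily.

*(b) Trimming and the median.* These objectives ignore the largest losses. We show that the trimmed loss costs $\exp(\Theta(\epsilon^{-2}))$ queries, and that the cost of the median loss is unbounded at a fixed accuracy.

*(c) Negative tilting.* One added sample raises (1) by at most $1/(|t|N)$. We show that the cost is $\exp(\Theta(|t|/\epsilon))$, and that no equally robust objective has a smaller exponent.

**Contributions.** We find the exact exponent of the global query complexity of TERM, and prove that it is optimal among all aggregators of equal sensitivity to outliers (Section 2). We extend the analysis to hierarchical tilting (Section 3) and give a global guarantee for a simple stochastic solver (Section 4). Finally, we apply the results to robust regression, where the same order governs running time under Gap-ETH, and to trimmed and median losses (Section 5).

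## 2 The Price of Tilting: Properties & Interpretations

We state the main results here and prove them in the appendix. Throughout, $\Theta$ is the closed Euclidean unit ball and each $f_i$ is convex on $\Theta$. A *query* at $\theta\in\Theta$ returns, for every $i$, the value $f_i(\theta)$ and a subgradient $g_i(\theta)$ of norm at most 1. We write $\mathbf f(\theta)$ for the vector of losses.

**General setting.** To compare TERM with its alternatives, we place them in one class.

**Definition 1 (Aggregator).** An aggregator is a real-valued function $\Phi(Z)$ of the law of a bounded random variable $Z$, such that $\Phi(0)=0$, $\Phi(Z+c)=\Phi(Z)+c$ for constants $c$, and $\Phi(Z)\le\Phi(Z')$ whenever $Z\le Z'$. For a vector $v$, $\Phi(v)$ is the value at a uniformly random coordinate of $v$.

Examples are the mean, quantiles, trimmed means, conditional value-at-risk, and the tilted mean $\Phi_t(Z):=t^{-1}\log\mathbb Ee^{tZ}$. In particular, $\widetilde R(t;\theta)=\Phi_t(\mathbf f(\theta))$.

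**Definition 2 (Global complexity).** $Q_\Phi(\epsilon)$ is the least $Q$ with the following property. For all $N$ and $d$, some randomized algorithm makes at most $Q$ queries and, on every instance, returns with probability at least $1/2$ a point $\hat\theta\in\Theta$ such that
$$\Phi(\mathbf f(\hat\theta))\le\min_{\theta\in\Theta}\Phi(\mathbf f(\theta))+\epsilon .$$
We abbreviate $Q_{\Phi_t}$ to $Q_t$.

**(Interpretation 1) The tilt takes the place of the dimension.** Global minimization of a general non-convex function needs a number of queries exponential in $d$. For TERM, the exponent is controlled by the tilt.

**Theorem 1 (Exact exponent, proof in Appendices C and D).** *For every $t<0$,*
$$\lim_{\epsilon\to0}\ \epsilon\log Q_t(\epsilon)=\frac{|t|}{4e}.$$

By rescaling, the limit is $|t|L^2\rho^2/(4e)$ for $L$-Lipschitz losses on a ball of radius $\rho$. Smoothness does not change it, because the losses in our lower bound have smoothness constants tending to zero.

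The order of the exponent has a simple explanation. For smooth losses, the Hessian of (1) is a positive semidefinite matrix minus $|t|$ times a covariance matrix of gradients. That covariance has trace at most 1, so at most $|t|/\epsilon$ eigenvalues lie below $-\epsilon$. The difficulty is that these directions move with $\theta$, and that the losses need not be smooth.

**(Interpretation 2) A gradual transition from convex to intractable.** The ratio $|t|/\epsilon$ also controls the cost when both parameters vary.

**Theorem 2 (Uniform bounds, proof in Appendices B and D).** *For all $t<0$ and $0<\epsilon\le1/200$,*
$$\exp\Big(\frac{|t|}{100\epsilon}-\frac32\Big)-1\ \le\ Q_t(\epsilon)\ \le\ \frac9{\epsilon^2}\exp\Big(\frac{|t|}{2\epsilon}\Big).$$

Thus the complexity is polynomial in $1/\epsilon$ exactly when $|t|=O(\epsilon\log(1/\epsilon))$.

**(Interpretation 3) Tilting is the cheapest way to bound influence.** Say that $\Phi$ has *sensitivity at most $\kappa$* if, for all $N$ and all $v\in\mathbb R^{N+1}$,
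$$\Phi(v_1,\dots,v_{N+1})\le\Phi(v_1,\dots,v_N)+\kappa/N.\tag{2}$$
This is a one-sided version of gross-error sensitivity, uniform over datasets. Hampel (1974) asked for the least asymptotic variance at a given sensitivity. We ask for the least computation.

**Theorem 3 (Optimality of tilting, proof in Appendix D).** *Every aggregator with sensitivity at most $\kappa>0$ satisfies*
$$\liminf_{\epsilon\to0}\ \epsilon\log Q_\Phi(\epsilon)\ \ge\ \frac1{4e\kappa}.$$
*The tilted mean with $t=-1/\kappa$ has sensitivity at most $\kappa$ and attains equality.*

The theorem assumes no differentiability or functional form for $\Phi$.

**(Interpretation 4) Any tolerance of outliers has an exponential price.** Even a much weaker form of robustness rules out subexponential cost.

**Theorem 4 (Proof in Appendix D).** *Let $\Phi$ be an aggregator. Suppose there are $\nu>0$ and $B<\infty$ such that $\Phi(Z)\le B$ whenever $\mathbb P(Z>0)\le\nu$. Then $\liminf_{\epsilon\to0}\epsilon\log Q_\Phi(\epsilon)>0$.*

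Both lower bounds use the same mechanism. A robust aggregator must sometimes decrease when mean-zero noise is added to the losses. Linear losses can turn this decrease into negative curvature in many directions, and a convex penalty can then hide the best direction.

## 3 The Analysis Extended: Hierarchical Tilting

Li et al. combine robustness and fairness by using one tilt within groups and another across groups. We allow any depth. Consider a rooted tree whose leaves are the samples. Each internal node has its own tilt $t\in\mathbb R$ and a probability vector $(\pi_j)$ on its children. If the children have values $V_j$, the node has value
$$V=\frac1t\log\sum_j\pi_je^{tV_j}$$
(the weighted mean if $t=0$), and it gives child $j$ the weight $\pi_je^{t(V_j-V)}$.

For leaf values $v$, let $J(v)$ be the value of the root. Let $w_i(v)$ be the product of the weights on the path to leaf $i$. Then $J$ is monotone and $w(v)$ is a probability vector. Ordinary TERM is a tree of depth one.

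**Lemma 1 (Tilted gradient inequality, proof in Appendix B).** *If $s>0$ and every tilt in the tree is at least $-s$, then for all $v,v'\in\mathbb R^N$,*
$$J(v)-J(v')\le\frac1s\log\sum_iw_i(v)\,e^{s(v_i-v_i')}.\tag{3}$$

For a convex objective, the left side is at most the mean of $v-v'$ under the gradient weights. Inequality (3) replaces that mean by a tilted mean. Only the most negative tilt matters. The depth of the tree and the number of groups do not appear.

## 4 Solving TERM Globally

Our basic solver is projected stochastic gradient descent (SGD) with samples drawn from the tilted weights. Here $\Pi$ is the Euclidean projection onto $\Theta$.

> **Algorithm 1: SGD with tilted sampling**
>
> **Input:** step size $\alpha$, horizon $T$. Set $\theta_0=0$.
>
> For $k=0,\dots,T-1$: draw $I\sim w(\mathbf f(\theta_k))$ and set $\theta_{k+1}=\Pi(\theta_k-\alpha g_I(\theta_k))$.

This is an exact-sampling counterpart of the stochastic solver of Li et al., which uses estimated weights and reweighted minibatches. To state its guarantee, define the vector of linearized losses by
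$$\ell_i^\theta(y):=f_i(\theta)+\langle g_i(\theta),y-\theta\rangle .$$

**Theorem 5 (Global convergence, proof in Appendix B).** *Suppose every tilt is at least $-s$, where $s>0$. Let $u\in\Theta$, $0<\alpha<2\epsilon$ and $T\ge1/(\alpha(\epsilon-\alpha/2))$. With probability at least $1/(1+e^{s/(2\alpha)})$, some $k<T$ satisfies*
$$J(\mathbf f(\theta_k))\le J(\ell^{\theta_k}(u))+\epsilon\le J(\mathbf f(u))+\epsilon .$$

Take $u$ to be a global minimizer and $\alpha$ slightly below $2\epsilon$. Restarting the algorithm and keeping the best iterate then solves any hierarchical problem with $\exp((1+o(1))s/(4\epsilon))$ queries. Hierarchical problems include ordinary TERM with $t=-s$, so by Theorem 1 this exponent is within a factor $e$ of optimal.

For ordinary TERM, a second algorithm removes that factor (Appendix C). It runs Algorithm 1 at coarse accuracy to find a linear model that is nearly exact at the unknown minimizer. It then makes one Gaussian guess of the minimizer's losses in this model, and uses the guess to weight the gradients. To leading order, only this guess contributes to the exponent.

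## 5 The Price in Specific Problems: Use Cases

### 5.1 Robust Regression

Query lower bounds leave open whether explicit losses are easier. For least absolute deviations, they are not. We use the randomized Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi & Raghavendra, 2017). It states that, for some $\zeta>0$, no randomized $2^{o(n)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a $\zeta$ fraction of the clauses.

**Theorem 6 (Proof in Appendix E).** *Fix $t<0$, and let $f_i(\theta)=|\langle x_i,\theta\rangle-y_i|$ with $\|x_i\|\le1$. An $\epsilon$-minimizer of (1) over $\Theta$ can be found with probability at least $1/2$ in $O(Nd\,\epsilon^{-2}e^{|t|/(2\epsilon)})$ operations. Under Gap-ETH, no algorithm does so in time $2^{o(1/\epsilon)}\mathrm{poly}(N,d)$.*

### 5.2 Trimmed and Median Losses

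The $\nu$-trimmed mean is the mean of the lowest $1-\nu$ fraction of a distribution. The next result separates TERM from the order-statistic objectives for which it was proposed as a surrogate.

**Theorem 7 (Proof in Appendix E).** *For the $\nu$-trimmed mean with fixed $\nu\in(0,1)$, $\log Q_\Phi(\epsilon)=\Theta(\epsilon^{-2})$ as $\epsilon\to0$. For the min-loss and the median loss, $Q_\Phi(1/200)=\infty$.*

## 6 Related Work

**Tilted and exponentially smoothed objectives.** Li et al. (2023) analyze batch and stochastic solvers for TERM, and Aminian et al. (2025) study its generalization at negative tilt. Convex aggregation, including positive tilts and the max-loss, has polynomial complexity (Levy et al., 2020; Carmon et al., 2021). Achab (2023) studies sums of log-concave functions, which are negatively tilted objectives, and proves a "cross convexity" inequality related to Lemma 1. The resulting method competes with points whose tilted weights match a vector supplied in advance, so a global guarantee needs the weights at the optimum. Negatively tilted point estimation with squared loss is mode finding for a Gaussian kernel density estimate, for which Lee et al. (2021) and Luo et al. (2023) give quasi-polynomial algorithms.

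**Hardness of robust estimation.** Yu et al. (2012) show that convex regression losses are not robust while bounded ones are NP-hard to minimize. Price et al. (2022) give further hardness results for robust regression. Under statistical models, non-convex M-estimation can be tractable (Zhang et al., 2019). Our bounds instead use the oracle model of Nemirovski & Yudin (1983), cover all aggregators, and identify an optimal one. The hard instances hide a spike on a ball, a device familiar from lower bounds for radii of convex bodies (Brieden et al., 2001).

**Guessing and change of measure.** The closest algorithmic precedent is the work of Diakonikolas et al. (2020), who learn margin halfspaces by guessing which examples to feed to an online learner. Such arguments pay a constant factor for each of about $\epsilon^{-2}$ steps. We use their idea for the trimmed loss and for the coarse tracking in Lemma 3, which also resembles the method of Hardt & Rothblum (2010) for adaptive linear queries. Theorem 5 pays much less by exponentiating the usual SGD potential, in the spirit of Jarzynski (1997). Lemma 4 is a random-coding argument based on reverse water-filling (Cover & Thomas, 2006; Donoho, 2000).

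## 7 Conclusion

We determined the exact exponential cost of globally solving TERM at negative tilt, and showed that no aggregator with the same sensitivity to outliers costs less. These are worst-case results at a common additive accuracy. They do not compare the statistical merits of different objectives, and particular datasets may be far easier. Two questions remain: whether the constant $1/(4e)$ is also attainable for hierarchical objectives, and whether the tilted mean is the only aggregator attaining equality in Theorem 3.

# Appendix

Appendix A fixes notation. Appendices B and C prove the upper bounds, Appendix D proves the lower bounds, and Appendix E treats the use cases.

## A Notation & Assumptions

The assumptions are those of Section 2. They imply that each $f_i$ is 1-Lipschitz and that $\ell^\theta(y)\le\mathbf f(y)$ for $\theta,y\in\Theta$. Inequalities and maxima between vectors are coordinatewise. Logarithms are natural, and $x_+=\max\{x,0\}$. For ordinary TERM we write $s=-t>0$, so that $w_i(v)\propto e^{-sv_i}$.

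For $\theta,u\in\Theta$, $\alpha>0$ and $\|g\|\le1$,
$$\|\Pi(\theta-\alpha g)-u\|^2\le\|\theta-u\|^2-2\alpha\langle g,\theta-u\rangle+\alpha^2.\tag{4}$$
By monotonicity and translation equivariance, every aggregator satisfies
$$|\Phi(Z)-\Phi(Z')|\le\|Z-Z'\|_\infty.\tag{5}$$

## B Global Convergence of Tilted Sampling

**Proof of Lemma 1.** Consider one node with tilt $t\ge-s$. Let $V_j,V$ and $V_j',V'$ be the values of its children and of itself under $v$ and $v'$. Let $W_j=\pi_je^{t(V_j-V)}$. For $t\ne0$,
$$\sum_jW_je^{-t(V_j-V_j')}=e^{-t(V-V')}.$$
So $V-V'$ is the $(-t)$-tilted mean of the differences $V_j-V_j'$ under $W$, and this also holds for $t=0$. Tilted means increase with the tilt, by Jensen's inequality, and $-t\le s$. Hence
$$e^{s(V-V')}\le\sum_jW_je^{s(V_j-V_j')}.$$
Applying this at every node from the root down gives (3). ∎

**Proof of Theorem 5.** Put
$$\Gamma_k=J(\mathbf f(\theta_k))-J(\ell^{\theta_k}(u)),\qquad M_k=\exp\Big(-\frac{s}{2\alpha}\|\theta_k-u\|^2\Big).$$
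We have $f_i(\theta_k)-\ell_i^{\theta_k}(u)=\langle g_i(\theta_k),\theta_k-u\rangle$. Conditionally on the past, (4) and Lemma 1 therefore give
$$\mathbb E[M_{k+1}\mid\theta_0,\dots,\theta_k]\ge M_ke^{-s\alpha/2}\sum_iw_i(\mathbf f(\theta_k))e^{s\langle g_i(\theta_k),\theta_k-u\rangle}\ge M_ke^{s(\Gamma_k-\alpha/2)}.$$
Let $K$ be the first $k$ with $\Gamma_k\le\epsilon$. Then $M_ke^{-s(\epsilon-\alpha/2)k}$, stopped at $K$, is a submartingale.

Write $x=e^{-s/(2\alpha)}$ and $p=\mathbb P(K<T)$. We have $M_0\ge x$, $M_k\le1$ and $e^{-s(\epsilon-\alpha/2)T}\le x^2$. Taking expectations at time $T$ gives $x\le p+(1-p)x^2$, so $p\ge x/(1+x)$. This proves the first inequality of the theorem. The second follows from monotonicity of $J$. ∎

**Proof of the upper bound in Theorem 2.** Take $\alpha=\epsilon$ and $T=\lceil2/\epsilon^2\rceil\le3/\epsilon^2$. Run Algorithm 1 independently $\lceil1+e^{s/(2\epsilon)}\rceil\le3e^{s/(2\epsilon)}$ times, and return the best queried point. The failure probability is at most $1/e$. ∎

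## C An Algorithm with the Exact Exponent

In this section $\Phi=\Phi_{-s}$, $F(\theta)=\Phi(\mathbf f(\theta))$, and $u$ is a minimizer of $F$. We first prove three lemmas.

**Lemma 2 (Inexact weights).** *Let $z,v,\hat v\in\mathbb R^N$, $q=w(\hat v)$ and $r=\hat v-v$. Then*
$$\langle q,z-v\rangle\ge\Phi(z)-\Phi(v)-\frac s2\sum_iq_ir_i^2e^{s|r_i|}.$$

*Proof.* The function $\Phi$ is concave with gradient $q$ at $\hat v$, so $\Phi(z)\le\Phi(\hat v)+\langle q,z-v\rangle-\langle q,r\rangle$. Also,
$$\Phi(\hat v)-\Phi(v)=\frac1s\log\sum_iq_ie^{sr_i}\le\frac1s\sum_iq_i(e^{sr_i}-1).$$
Combine these and use $e^x-1-x\le x^2e^{|x|}/2$. ∎

The next lemma keeps a coarse estimate $y$ of $u$ valid at adaptively chosen points. Fix a probability vector $\pi$, numbers $\eta,\epsilon\in(0,1)$ and an integer $T\ge1$. Call $y$ *accurate at $\theta$* if
$$\pi\{i:|\langle g_i(\theta),y-u\rangle|>\eta\}\le\epsilon^2 .$$
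The procedure $\mathrm{Track}(\theta)$ tosses a coin with head probability $1/(T+1)$ until the first tail. After each head it draws $i\sim\pi$ and a uniform sign, and replaces $y$ by $\Pi(y\pm\eta g_i(\theta))$. It does not use $u$, and it needs only the query at $\theta$.

**Lemma 3 (Coarse tracking).** *Suppose initially $y\in\Theta$ and $\|y-u\|\le1$. Consider any adaptively chosen sequence of at most $T$ calls to Track. With probability at least*
$$e^{-1}\Big(\frac{\epsilon^2}{2T+2}\Big)^{1/\eta^2},$$
*every call ends with $y$ accurate at its argument and $\|y-u\|\le1$.*

*Proof.* Call a toss *lucky* in either of the following cases:

- $y$ is accurate and the toss is a tail;
- $y$ is not accurate, the toss is a head, and the index and sign satisfy $\langle\pm g_i(\theta),u-y\rangle>\eta$.

Given the past, a toss is lucky with probability $p_0=T/(T+1)$ when $y$ is accurate, and with probability at least $p_1=\epsilon^2/(2T+2)$ otherwise.

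By (4), a lucky head decreases $\|y-u\|^2$ by more than $\eta^2$. A run of lucky tosses therefore has at most $1/\eta^2$ heads and at most $T$ tails. By induction on the numbers of heads and tails remaining, all tosses are lucky with probability at least $p_0^Tp_1^{1/\eta^2}$. Finally, $p_0^T\ge1/e$. ∎

The third lemma is the source of the constant. Let $\Sigma\succeq0$ have eigenvalues $\lambda_j$ with $\sum_j\lambda_j\le1$, and work in its eigenbasis. The procedure $\mathrm{Guess}(\Sigma,h)$ draws $\omega$ uniformly from $(0,1)$ and sets $m_j=(1-\omega/\lambda_j)_+$, with $m_j=0$ if $\lambda_j=0$. It returns $\tilde u$ with independent coordinates $\tilde u_j\sim\mathcal N(0,ehm_j)$.

**Lemma 4 (Gaussian guess).** *Fix $\gamma>0$. As $h\to0$, uniformly in $d$, $\Sigma$ and $\|u\|\le1$,*
$$\mathbb P\big((\tilde u-u)^\top\Sigma(\tilde u-u)\le(1+\gamma)h\big)\ge\exp\Big(-\frac{1+o(1)}{2eh}\Big).$$

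*Proof.* Let $P_\omega$ be the law of $\tilde u$ given $\omega$. Let $P'_\omega$ be the product of the laws $\mathcal N(m_ju_j,\,ehm_j(1-m_j))$. Put $X=\sum_j\lambda_j(\tilde u_j-u_j)^2$. Since $\lambda_j(1-m_j)=\min\{\lambda_j,\omega\}$, the mean of $X$ under $P'_\omega$ is
$$H(\omega)=\sum_j\big[\min\{\lambda_j,\omega\}(1-m_j)u_j^2+eh\,\omega m_j\big].$$
The Gaussian relative entropy formula gives
$$\mathrm{KL}(P'_\omega\|P_\omega)=\frac12\sum_j\Big[\Big(\log\frac{\lambda_j}\omega\Big)_+-m_j+\frac{m_ju_j^2}{eh}\Big].$$
Add $H(\omega)/(2eh\omega)$ to this expression. The terms $m_j$ cancel, and the terms in $u_j^2$ total at most $1/(2eh)$. Using $(\log x)_+\le x/e$, we obtain
$$\mathrm{KL}(P'_\omega\|P_\omega)\le\frac1{2eh}+\frac{h-H(\omega)}{2eh\,\omega}.\tag{6}$$

Next we locate a good interval of values of $\omega$. We have $\int_0^\infty\sum_jm_j\,d\omega\le\frac12<\frac16\log25$. So some $\omega\in[h/50,h/2]$ has $\omega\sum_jm_j\le1/6$, and at this point $H(\omega)\le h/2+eh/6<h$. Let $\omega_*$ be the largest $\omega\le\sqrt h$ with $H(\omega)\le h$. Then $\omega_*\ge h/50$, and by continuity either $H(\omega_*)=h$ or $\omega_*=\sqrt h$.

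At most $1/\omega$ eigenvalues exceed $\omega$, so $|H'(\omega)|\le2+eh/\omega\le140$ for almost every $\omega\ge h/50$. In both cases, (6) shows that for all $\omega\in[\omega_*,\omega_*+h^2]$,
$$H(\omega)\le h+140h^2,\qquad\mathrm{KL}(P'_\omega\|P_\omega)\le\frac1{2eh}+O(h^{-1/2}).$$

Under $P'_\omega$, $X$ is a sum of squares of independent Gaussians with variances at most $eh\omega$. Hence $\operatorname{Var}X\le4eh\omega H(\omega)=O(h^{5/2})$. By Chebyshev's inequality, the event $E=\{X\le(1+\gamma)h\}$ has $P'_\omega(E)=1-o(1)$. The data processing inequality gives
$$P'_\omega(E)\log\frac1{P_\omega(E)}\le\mathrm{KL}(P'_\omega\|P_\omega)+\log2 .$$
This is the required bound for each $\omega$ in the interval. The interval has probability $h^2$, which is absorbed in the $o(1)$. ∎

**Proof of the upper bound in Theorem 1.** Fix $\gamma\in(0,1/3)$ and set
$$\eta=\epsilon^{2/5},\qquad h=\frac{2(1-3\gamma)\epsilon}s,\qquad T=\lceil(\gamma\epsilon)^{-2}\rceil .$$
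Implied constants below depend only on $s$ and $\gamma$.

> **Algorithm 2: One trial**
>
> 1. Run Algorithm 1 with step size $\eta^2$ and horizon $\lceil2/\eta^4\rceil$. Let $\bar\theta$ be a uniformly chosen queried iterate, and put $\pi=w(\mathbf f(\bar\theta))$.
> 2. Set $y=0$ and call $\mathrm{Track}(\bar\theta)$. Store $c=\ell^{\bar\theta}(y)$, $p=w(c)$ and $\Sigma=\sum_ip_i\,g_i(\bar\theta)g_i(\bar\theta)^\top$.
> 3. Draw $\tilde u=\mathrm{Guess}(\Sigma,h)$. Let $\hat a_i$ be the point of $[c_i-\eta,c_i+\eta]$ nearest to $\ell_i^{\bar\theta}(\tilde u)$.
> 4. Set $\theta_0=0$. For $k=0,\dots,T-1$, call $\mathrm{Track}(\theta_k)$ and set
> $$\hat b=\ell^{\theta_k}(y)-\eta,\quad\hat v=\max\{\hat a,\hat b\},\quad q=w(\hat v),\quad\theta_{k+1}=\Pi\Big(\theta_k-\gamma\epsilon\sum_iq_ig_i(\theta_k)\Big).$$

A trial makes $\mathrm{poly}(1/\epsilon)$ queries. Put $a=\ell^{\bar\theta}(u)$, and call the trial *successful* if

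- (i) $F(\bar\theta)\le\Phi(a)+\eta^2$;
- (ii) every call to Track ends with $y$ accurate at its argument;
- (iii) $(\tilde u-u)^\top\Sigma(\tilde u-u)\le2(1-2\gamma)\epsilon/s$.

Apply Theorem 5 to Step 1, Lemma 3 to Step 2, Lemma 4 to Step 3, and Lemma 3 to Step 4, each conditionally on the preceding steps. Since $(1+\gamma)(1-3\gamma)\le1-2\gamma$, a trial is successful with probability at least
$$\exp\Big(-\frac{(1+o(1))s}{4e(1-3\gamma)\epsilon}-O\big(\epsilon^{-4/5}\log\tfrac1\epsilon\big)\Big).\tag{7}$$
We show that, for small $\epsilon$, a successful trial queries an $\epsilon$-minimizer.

*The linear model is nearly exact at $u$.* The vectors $a$, $c$ and $\hat v$ are within 5 of $\mathbf f(\bar\theta)$ in every coordinate. So $w(a)$, $p$ and $q$ are within a factor $e^{10s}$ of $\pi$. Let $D=\mathbf f(u)-a\in[0,4]^N$. By (i) and optimality of $u$, we have $\Phi(a+D)\le\Phi(a)+\eta^2$. Therefore
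$$\sum_iw_i(a)(1-e^{-sD_i})\le1-e^{-s\eta^2}\le s\eta^2 .$$
Since $D$ is bounded and the weights are comparable,
$$\langle p,D\rangle=O(\eta^2).\tag{8}$$

*The estimated losses are accurate.* Fix $k$, and put
$$b=\ell^{\theta_k}(u),\qquad v=\max\{a,b\},\qquad r=\hat v-v .$$
Then $b\le v\le\mathbf f(u)=a+D$ and $\|r\|_\infty=O(1)$. Call $i$ *good* if $|c_i-a_i|\le\eta$ and $b_i-2\eta\le\hat b_i\le b_i$. By (ii), the other indices have mass $O(\epsilon^2)$ under each of $\pi$, $p$ and $q$.

For good $i$, the interval in Step 3 contains $a_i$, so
$$|\hat a_i-a_i|\le\min\{2\eta,\ |\langle g_i(\bar\theta),\tilde u-u\rangle|\}.$$
It follows that $|r_i|\le2\eta$. Moreover, $r_i\le|\hat a_i-a_i|$ because $\hat b_i\le b_i$, and $-r_i\le v_i-\hat a_i\le D_i+|\hat a_i-a_i|$. Hence
$$|r_i|\le|\hat a_i-a_i|+\min\{2\eta,D_i\}\le|\langle g_i(\bar\theta),\tilde u-u\rangle|+\sqrt{2\eta D_i}.$$
By (iii), (8) and the triangle inequality,
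$$\Big(\sum_{i\text{ good}}p_ir_i^2\Big)^{1/2}\le\sqrt{2(1-2\gamma)\epsilon/s}+O(\eta^{3/2}),\tag{9}$$
where $\eta^{3/2}=\epsilon^{3/5}=o(\sqrt\epsilon)$.

*The weights $q$ are nearly bounded by $p$.* We have
$$q_i=\frac{p_ie^{-s(\hat v_i-c_i)}}{\sum_jp_je^{-s(\hat v_j-c_j)}}.$$
For every $i$, $\hat v_i-c_i\ge-\eta$. For good $j$, $\hat v_j-c_j\le\eta+D_j$. By (8), $\langle p,\hat v-c\rangle\le O(\eta)$, so Jensen's inequality bounds the denominator below by $e^{-O(\eta)}$. Thus $q\le(1+O(\eta))p$. Together with (9), this gives, for small $\epsilon$,
$$\frac s2\sum_iq_ir_i^2e^{s|r_i|}\le(1-2\gamma+o(1))\epsilon+O(\epsilon^2)\le(1-\gamma)\epsilon .$$

*Descent.* Using $b\le v\le\mathbf f(u)$ and Lemma 2,
$$\Big\langle\sum_iq_ig_i(\theta_k),\,\theta_k-u\Big\rangle=\langle q,\mathbf f(\theta_k)-b\rangle\ge\langle q,\mathbf f(\theta_k)-v\rangle\ge F(\theta_k)-F(u)-(1-\gamma)\epsilon .$$
If $\theta_k$ is not an $\epsilon$-minimizer, this exceeds $\gamma\epsilon$. By (4), the squared distance to $u$ then falls by more than $(\gamma\epsilon)^2$. It starts at no more than 1, so this cannot happen $T$ times.

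Repeat the trial a number of times equal to the reciprocal of (7), rounded up, and return the best queried point. This gives
$$\limsup_{\epsilon\to0}\epsilon\log Q_t(\epsilon)\le\frac{s}{4e(1-3\gamma)}.$$
Let $\gamma\to0$. ∎

## D Lower Bounds for General Aggregators

For $k\ge2$, let $(a,\xi)\in\mathbb R^k\times\mathbb R$ be uniform on the unit sphere of $\mathbb R^{k+1}$. As $k\to\infty$, $\sqrt k\,\xi$ converges in law to a standard Gaussian.

Call a random pair $(b,\sigma)\in\mathbb R\times[0,1]$ *admissible* if it is a continuous function of a uniform point of a finite-dimensional closed cube, independent of $(a,\xi)$. The vector $(a,\xi)$ is also a continuous function of a uniform point of a cube, through spherical coordinates and their quantile functions. For an admissible pair, define
$$\varphi(\rho):=\Phi(b+\sigma\rho\,\xi),\qquad\rho\ge0 .$$
By (5), $\varphi$ is 1-Lipschitz. Throughout this section, $c=\sqrt{1-1/e}$.

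**Lemma 5 (Hidden direction).** *Let $0<\lambda<\Lambda$, $\beta=1/(1+\Lambda)$, $0<r\le\beta$ and $\rho_0\ge0$. Suppose that*
$$\varphi\Big(\sqrt{\rho_0^2+y^2}\Big)\ge\varphi\Big(\sqrt{\rho_0^2+r^2}\Big)+\frac\lambda2(r^2-y^2)\qquad\text{for all }y\in[0,\beta].\tag{10}$$
*Then $Q_\Phi(\epsilon)+1\ge e^{(k-1)/2}$ whenever*
$$0<\epsilon<\epsilon_0:=\frac{\lambda r^2}2\Big(1-\frac{c^2}{1-\lambda/\Lambda}\Big).$$

*Proof.* Take $d=k$ and write $x=\beta\theta$. For a closed convex set $K\ni0$, consider the random loss
$$f^K(\theta)=b+\sigma\big(\rho_0\xi+\langle a,x\rangle\big)+\frac\Lambda2\operatorname{dist}(x,K)^2 .$$
It is convex and $\Lambda$-smooth, and its gradient has norm at most $\beta(1+\Lambda)=1$ on $\Theta$. By rotational invariance,
$$\Phi(f^K(\theta))=\varphi\Big(\sqrt{\rho_0^2+\|x\|^2}\Big)+\frac\Lambda2\operatorname{dist}(x,K)^2.\tag{11}$$
To obtain a finite dataset, replace the underlying cube by a fine regular grid, using the same grid for every $K$. By uniform continuity and (5), a fine enough grid changes (11) by less than $(\epsilon_0-\epsilon)/2$, uniformly in $\theta$ and $K$.

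Let $K_0$ be the ball of radius $cr$ about 0. For a unit vector $z$, let $K_z=\operatorname{conv}(K_0\cup\{rz\})$. Write $\varphi_*=\varphi(\sqrt{\rho_0^2+r^2})$. For $K=K_z$, (11) equals $\varphi_*$ at $x=rz$. For $K=K_0$, (10) shows that (11) is everywhere at least
$$\varphi_*+\frac{\lambda r^2}2-\max_{y\ge0}\Big[\frac\lambda2y^2-\frac\Lambda2(y-cr)_+^2\Big]=\varphi_*+\epsilon_0 .$$

Say that $x$ *reveals* $z$ if $\langle x,z\rangle>c\|x\|$. If it does not, its projections onto $K_0$ and $K_z$ coincide. This is clear for $x\in K_0$. Otherwise, $K_z$ lies in the halfspace $\{x':\langle x',x\rangle\le cr\|x\|\}$, whose point nearest to $x$ belongs to $K_0$. So at a non-revealing point the two instances give the same oracle answer, and that point is not an $\epsilon$-minimizer for $K_z$.

For uniform $z$, a fixed $x\ne0$ reveals $z$ with probability
$$\frac{\int_c^1(1-v^2)^{(k-3)/2}\,dv}{2\int_0^1(1-y^2)^{(k-3)/2}\,dy}\le\frac12(1-c^2)^{(k-1)/2}=\frac12e^{-(k-1)/2}.$$
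Here we substituted $1-v^2=(1-c^2)(1-y^2)$ and used $y\le v$.

Fix the random seed of a $Q$-query algorithm and run it on $K_0$. Unless one of its queries or its output reveals $z$, it behaves identically on $K_z$ and fails there. Its success probability, averaged over $z$, is therefore at most $\frac12(Q+1)e^{-(k-1)/2}$. This must be at least $1/2$. ∎

The next lemma obtains (10) from a single decrease of $\varphi$, without any regularity beyond (5).

**Lemma 6 (A decrease under noise forces hardness).** *Fix $V,\Delta>0$. Suppose that, for every large $k$, some admissible pair satisfies $\varphi(0)-\varphi(\sqrt{Vk})\ge\Delta$. Then*
$$\liminf_{\epsilon\to0}\epsilon\log Q_\Phi(\epsilon)\ge\frac{\Delta}{2eV}.$$

*Proof.* Fix $0<s'<2\Delta/V$. Put $\mu=\Delta-s'V/2$, $A=4s'/\mu^2$, $\Lambda=k^{-1/2}$ and $\beta=1/(1+\Lambda)$. Let $\rho_*$ minimize
$$\varphi(\rho)+\frac{s'\rho^2+A\min\{\rho,\beta\}^2}{2k}\qquad\text{over }0\le\rho\le\sqrt{Vk}.$$
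For large $k$, the value at the right endpoint is at most $\varphi(0)-\mu/2$. Since $\varphi$ is 1-Lipschitz, $\rho_*\ge\mu/2$. Minimality of $\rho_*$ now gives (10) in each of two cases.

- If $\rho_*\ge\beta$, take $\rho_0^2=\rho_*^2-\beta^2$, $r=\beta$ and $\lambda=s'/k$.
- If $\rho_*<\beta$, take $\rho_0=0$, $r=\rho_*$ and $\lambda=(s'+A)/k$.

In both cases $\lambda r^2\ge s'\beta^2/k$ and $\lambda/\Lambda\to0$. Thus $\epsilon_0\ge(1-o(1))s'/(2ek)$. Given a small $\epsilon$, we may apply Lemma 5 with $k=(1-o(1))s'/(2e\epsilon)$, which gives $\liminf\epsilon\log Q_\Phi(\epsilon)\ge s'/(4e)$. Let $s'\uparrow2\Delta/V$. ∎

**Proof of Theorem 3 and of the lower bound in Theorem 1.** Let $Z$ be bounded, with $p=\mathbb P(Z\le z)>0$. If $n/m\le p$, then $Z$ is stochastically dominated by a uniform coordinate of a vector with $n$ entries equal to $z$ and $m-n$ sufficiently large entries. Repeated use of (2) gives $\Phi(Z)\le z+\kappa\sum_{j=n}^{m-1}1/j$. Letting $n\to\infty$ with $n/m\to p$ yields
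$$\Phi(Z)\le z+\kappa\log\frac1{\mathbb P(Z\le z)}.$$
Take $b=0$, $\sigma=1$ and $z=-V/\kappa$. With $G$ a standard Gaussian,
$$\limsup_{k\to\infty}\varphi(\sqrt{Vk})\le-\frac V\kappa+\kappa\log\frac1{\mathbb P(G\le-\sqrt V/\kappa)}.$$
As $V\to\infty$, the right side is $-(1-o(1))V/(2\kappa)$. Since $\varphi(0)=0$, Lemma 6 applies with $\Delta/V$ arbitrarily close to $1/(2\kappa)$. This proves the lower bound $1/(4e\kappa)$.

Adding a sample increases $\Phi_{-s}$ by at most $s^{-1}\log(1+1/N)\le1/(sN)$. So $\Phi_{-s}$ has sensitivity at most $1/s$, and the lower bound in Theorem 1 follows. Appendix C gives the matching upper bound, which completes both theorems. ∎

**Proof of Theorem 4.** Let $\sigma(z)=\min\{1,z_+\}$, and consider the chain
$$Z_0=B+1,\qquad Z_{j+1}=Z_j+\sigma(Z_j)G_j ,$$
first with independent standard Gaussians $G_j$. Above 1 it is an ordinary random walk, so it returns to $(-\infty,1]$ almost surely. From $(0,1]$ it becomes negative with probability $\mathbb P(G_0<-1)$, and it then stays fixed. Hence $\mathbb P(Z_n<0)>1-\nu$ for some $n$.

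The variable $Z_n$ is a continuous function of $G_0,\dots,G_{n-1}$. By weak convergence, the same inequality holds for all large $k$ when the $G_j$ are replaced by independent copies of $\sqrt k\,\xi$. For this chain, $\Phi(Z_n)\le B=\Phi(Z_0)-1$, so some $j<n$ has $\Phi(Z_j)-\Phi(Z_{j+1})\ge1/n$. The pair $(Z_j,\sigma(Z_j))$ is admissible. Apply Lemma 6 with $V=1$ and $\Delta=1/n$. ∎

**Proof of the lower bound in Theorem 2.** Let $n=\lfloor s/(50\epsilon)\rfloor$. The claim is trivial if $n<3$. Otherwise, take $k=n-1$, $b=0$ and $\sigma=1$.

Write $M(x)=\mathbb Ee^{x\xi}=\sum_jc_jx^{2j}$. The identity $\mathbb E\xi^{2j+2}=\frac{2j+1}{n+2j}\mathbb E\xi^{2j}$ gives $M'(x)=x\sum_jc_jx^{2j}/(n+2j)$. For $x>0$, the mean of $2j$ under the weights $c_jx^{2j}/M(x)$ is $xM'(x)/M(x)\le x$. By Jensen's inequality,
$$\frac{M'(x)}{M(x)}\ge\frac x{n+x}.$$
Since $\varphi(\rho)=-s^{-1}\log M(s\rho)$, for $\rho\le1$ we obtain
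$$-\varphi'(\rho)\ge\frac{s\rho}{n+s}\ge\frac{50\epsilon}{1+50\epsilon}\,\rho\ge40\epsilon\rho .$$
So (10) holds with $\Lambda=1$, $r=\beta=1/2$, $\rho_0=0$ and $\lambda=40\epsilon\le1/5$. Here $\epsilon_0\ge5\epsilon(1-\frac54c^2)>\epsilon$. Lemma 5 gives $Q_t(\epsilon)+1\ge e^{(n-2)/2}$, and $(n-2)/2\ge s/(100\epsilon)-3/2$. ∎

## E Proofs for the Use Cases

**Proof of Theorem 6.** The upper bound is the restarted algorithm of Appendix B, with $O(Nd)$ operations per query.

For the lower bound, take a multigraph with $n$ vertices and $m$ edges. Put $d=n$, $h=1/\lceil\sqrt n\rceil$ and $C=\lceil e^s\rceil$. For each edge $\{j,l\}$, include the two losses $|1\pm(\theta_j-\theta_l)/2|$, and $C$ copies of each of the four losses $|\theta_j\pm h|$ and $|\theta_l\pm h|$. Then $N=(2+4C)m$. Minimizing (1) means maximizing
$$S(\theta)=\sum_ie^{-sf_i(\theta)}=\sum_{\{j,l\}}\Big[2e^{-s}\cosh\frac{s(\theta_j-\theta_l)}2+C\psi(\theta_j)+C\psi(\theta_l)\Big],$$
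where $\psi(x)=2e^{-sh}\cosh(sx)$ for $|x|\le h$, and $\psi(x)=2e^{-s|x|}\cosh(sh)$ otherwise.

For $h<|x|\le1$, the function $C\psi$ decreases in $|x|$ at rate at least $2s$. Each partial derivative of the first term in the bracket has absolute value at most $s/2$. So clipping $\theta$ to $[-h,h]^n\subseteq\Theta$ does not decrease $S$. On this cube $S$ is convex, so its maximum $S_*$ is attained at a vertex. At a vertex,
$$S=S_0+2e^{-s}(\cosh(sh)-1)\cdot(\text{number of edges cut}),$$
where $S_0$ is explicit and the coefficient is at least $e^{-s}s^2/(4n)$.

An $\epsilon$-minimizer satisfies $S_*\ge S(\theta)\ge e^{-s\epsilon}S_*\ge S_*-s\epsilon N$. Its value therefore determines the maximum cut to within $O_s(\epsilon nm)$ edges. For $\epsilon$ a small constant multiple of $1/n$, this is any prescribed fraction of the edges.

The standard reduction from Max-3SAT to Max-Cut has linear size and preserves a constant gap (Papadimitriou & Yannakakis, 1991). A $2^{o(1/\epsilon)}\mathrm{poly}(N,d)$-time algorithm, repeated a constant number of times, would thus contradict Gap-ETH. ∎

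**Proof of Theorem 7.** For the lower bounds, use Lemma 5 with $b=0$, $\sigma=1$, $\Lambda=1$, $r=\beta=1/2$ and $\rho_0=0$. If $\varphi(\rho)=-A\rho$, then (10) holds for every $\lambda\le2A$. If also $\lambda\le1/5$, then $\epsilon_0>\lambda/40$.

*Min-loss and median.* For the min-loss, $A=1$. Taking $\lambda=1/5$ and $k\to\infty$ gives $Q_\Phi(1/200)=\infty$. The $N$ losses in these instances take values in $[-1,1]$. After adding $N-1$ constant losses equal to $-2$, the median of all the losses equals the minimum of the original ones. So the same conclusion holds for the median.

*Trimmed mean, lower bound.* Here $\varphi(\rho)=-A_k\rho$ with $A_k=-\Phi(\xi)$. The variables $\sqrt k\,\xi$ have bounded second moments and converge to a standard Gaussian. Hence $\sqrt kA_k$ converges to minus the trimmed mean of that Gaussian, which is positive. Taking $\lambda=2A_k$ and $k$ a small constant multiple of $\epsilon^{-2}$ gives $\log Q_\Phi(\epsilon)=\Omega(\epsilon^{-2})$.

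*Trimmed mean, upper bound.* The value $\Phi(v)$ is the minimum of $\langle q,v\rangle$ over probability vectors with $q_i\le1/((1-\nu)N)$. Let $q^*$ attain this minimum at $\mathbf f(u)$, where $u$ is a global minimizer. Apply Theorem 5 to a single node with tilt 0 and probability vector $q^*$, take $\alpha=\epsilon$, and let $s\downarrow0$. Within $T=\lceil2/\epsilon^2\rceil$ steps, SGD with indices drawn from $q^*$ queries, with probability at least $1/2$, a point satisfying
$$\Phi(\mathbf f(\theta))\le\langle q^*,\mathbf f(\theta)\rangle\le\Phi(\mathbf f(u))+\epsilon .$$
Uniform sampling gives each index sequence at least $(1-\nu)^T$ times its probability under $q^*$. So $\lceil2(1-\nu)^{-T}\rceil$ restarts of ordinary SGD suffice, and $\log Q_\Phi(\epsilon)=O(\epsilon^{-2})$. ∎
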